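\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[square,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{setup}{Setup}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\DPR}{\mathrm{DPR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Stability Guarantees for Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is performatively stable if retraining on the data it induces cannot improve it. For the 0-1 loss, the existence theorem of Jagadeesan, Mendler-D\"unner and Hardt provides less: a smooth aggregate response guarantees a stationary point. We replace stationarity by global guarantees.
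First, we show that under their noisy response model every such point can have error close to $1/2$ while retraining achieves error close to $0$.
Second, for linear classifiers with $d$ parameters, the same smoothness hypothesis yields a single deterministic classifier whose error is at most $d+1$ times the best error on its induced distribution. The theorem also covers the discontinuous response of rational agents mixed with non-strategic ones. The factor $d+1$ is optimal, even for mixtures of classifiers.
Third, we determine when thresholds are exactly stable under noisy response. With Gaussian noise, stable thresholds exist for all populations if and only if agents underestimate the threshold, on average, by at least half the distance they can afford to move. With centered noise of small scale $\sigma$, a fixed population tolerates a fraction $(C+o(1))\sigma$ of non-strategic agents, for an explicit and sharp constant $C$.
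\end{abstract}

\section{Introduction}

An institution that screens applicants with a classifier will sooner or later refit it to recent data. By then the applicants have adapted, and the data record their adaptation. Whether refitting can come to rest depends on whether some classifier is a good fit for the very behavior it provokes. \citet{PZMH20} call a classifier \emph{performatively stable} when it is the best fit.

The answer depends on the \emph{microfoundations}, that is, on the model of individual behavior. \citet{JMH21} showed that stable points of the classical model, with rational and fully informed agents, disappear once a few agents ignore the classifier. Their main theorem offers a remedy. If the response of the population satisfies a condition called \emph{aggregate smoothness}, then a \emph{locally stable} point exists. For thresholds, they verified this condition for \emph{noisy response}, a model in which each agent reacts to a perturbed copy of the classifier.

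Local stability, however, is satisfied by any stationary point of the classification error. It does not limit what the institution gains by refitting. In this work we ask what can be guaranteed against all competing classifiers.

\subsection{Our work}

Call a classifier \emph{$K$-stable} if its error on the distribution it induces is at most $K$ times the least error that the class achieves on that distribution. Performative stability is the case $K=1$.

\subsubsection{Limitations of local stability}
Local stability does not imply $K$-stability for any $K$. This is so for thresholds, Gaussian data and noisy response, and it can affect all locally stable points at once (Proposition~\ref{prop:bad}). A global guarantee therefore requires a different classifier from the one the earlier theorem finds.

\subsubsection{Global guarantees for general microfoundations}
Our main result is that aggregate smoothness guarantees a $(d+1)$-stable classifier in every $d$-dimensional convex family of linear classifiers (Theorem~\ref{thm:main}). There is no restriction on the strength of the response. If agents react only to $k$ linear statistics of the weights, the factor is $k+1$, however large $d$ is. Smoothness can be replaced by a semicontinuity condition that the classical model satisfies, so the theorem also applies to populations that have no locally stable point. The factor is optimal, and randomizing over classifiers does not lower it (Proposition~\ref{prop:lower}).

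\subsubsection{Exact stability with imperfect agents}
For thresholds under noisy response we obtain three sharp results without an approximation factor. Theorem~\ref{thm:radius} strengthens stationarity to optimality within an explicit radius, and shows that no larger radius holds for all base distributions. Theorem~\ref{thm:robust} characterizes the log-concave noise distributions for which performatively stable thresholds always exist. For these, the gains from retraining after the first round sum to at most one. Theorem~\ref{thm:tolerance} finds the fraction of non-strategic agents that small centered Gaussian noise can absorb.

\subsection{Related work}

The closest work is \citet{JMH21}, whose framework we adopt and whose existence theorem is our point of departure. \citet{MMDH19} established equilibria for thresholds when every agent is rational. \citet{BG20} showed that randomized classifiers that outperform deterministic ones are unstable without commitment, and studied noisy features as an alternative. \citet{GNETR21} considered agents who must estimate the classifier.

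Global existence results in performative prediction rely on properties that the 0-1 loss lacks. \citet[Proposition~4.1]{PZMH20} apply Kakutani's theorem to convex losses. For nonconvex losses, \citet{LW24} work with stationary points. \citet{FP26a} obtain approximately stable \emph{mixtures} for arbitrary distribution maps from any deterministic no-regret learner. \citet{FP26b} find such mixtures with few deployments for convex losses, and collapse them to one model when the loss is strongly convex and the feedback is weak. Proposition~\ref{prop:lower} shows that these guarantees do not extend to mixtures of deterministic classifiers under the 0-1 loss. \citet{ACPSY26} prove that stable points can be hard to compute. Our concern is their existence.

Several of our tools come from economic theory. The factor $d+1$ arises as in the theorem of \citet{G79} on voting over a $d$-dimensional convex set, where some alternative survives every supermajority larger than $d/(d+1)$. We combine Carath\'eodory's theorem with a fixed point theorem in the same spirit. The misclassified agents play the role of voters, and the electorate changes with the alternative. The monotonicity step in Theorem~\ref{thm:radius} is an instance of the interval dominance argument of \citet{QS09}, and the analysis of retraining uses a potential in the manner of \citet{MS96}.

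\subsection{Setup and basic notation}

An agent has features $x\in\R^m$ and a label $y\in\{0,1\}$, drawn from a base distribution with a density. The decision-maker chooses a classifier $f_\theta:\R^m\to\{0,1\}$, where $\theta$ ranges over a compact convex set $\Theta$ of dimension $d$ in a Euclidean space. A microfoundation $M$ gives each agent a possibly random response function $\mathcal R$, and $\cD(\theta)$ denotes the law of $(\mathcal R(x,\theta),y)$.

Fix a cost function $c$ and a reward $\gamma>0$. A \emph{non-strategic} agent keeps the features $x$. Under \emph{standard microfoundations} an agent moves to a maximizer of $\gamma f_\theta(x')-c(x,x')$. Under \emph{noisy response} the agent maximizes $\gamma f_{\theta+\eta}(x')-c(x,x')$, where $\eta$ is independent of $(x,y)$. The model of \citet{JMH21} has centered Gaussian noise $\eta\sim\mathcal N(0,\sigma^2I)$. All three models satisfy the \emph{expenditure constraint} $c(x,\mathcal R(x,\theta))\le\gamma$. We write
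\[
\DPR(\theta,\theta')=\Prob_{(x,y)\sim\cD(\theta)}[f_{\theta'}(x)\ne y],\qquad
\PR(\theta)=\DPR(\theta,\theta),\qquad
\OPT(\theta)=\inf_{\theta'\in\Theta}\DPR(\theta,\theta').
\]
Thus $\theta$ is $K$-stable if $\PR(\theta)\le K\cdot\OPT(\theta)$. It is \emph{locally stable} if it is a local minimum or a stationary point of $\DPR(\theta,\cdot)$. The mapping $M$ satisfies \emph{aggregate smoothness} if $\nabla_{\theta'}\DPR(\theta,\theta')$ exists and is continuous on $\Theta\times\Theta$. Theorem~7 of \citet{JMH21} states that aggregate smoothness implies the existence of a locally stable point.

\section{Limitations of local stability}\label{sec:limits}

We begin in the setting for which aggregate smoothness was originally verified, allowing more general noise for later use.

\begin{setup}[Thresholds under noisy response]\label{setup}
Let $m=1$ and $f_\theta(x)=\one\{x\ge\theta\}$.
\begin{itemize}
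\item[a)] The base distribution has a positive continuous feature density $\pi$. The posterior $\mu(x)=\Prob[y=1\mid x]$ is continuous and strictly increasing, and the origin is chosen so that $\mu(0)=1/2$.
\item[b)] The cost $c(x,x')$ is continuous, vanishes at $x'=x$, and increases strictly as $x'$ moves away from $x$. The farthest affordable point $u(x)>x$, defined by $c(x,u(x))=\gamma$, is a $C^1$ bijection of $\R$ with $u'>0$. We call $r=u(0)$ the \emph{reach}. The interval $\Theta$ contains $[0,r]$ in its interior.
\item[c)] Independently of $(x,y)$, an agent is non-strategic with probability $p\in[0,1)$. With probability $q=1-p$ the agent follows noisy response, and $\eta$ has a log-concave density $\nu$ that is positive on $\R$.
\end{itemize}
\end{setup}

For example, the cost $c(x,x')=|x-x'|$ gives $u(x)=x+\gamma$ and $r=\gamma$. Every instance of Setup~\ref{setup} satisfies aggregate smoothness (Lemma~\ref{lem:signed}) and so has locally stable points. They may all be nearly as inaccurate as a coin flip.

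\begin{proposition}\label{prop:bad}
For every $\epsilon\in(0,1/2)$ there is an instance of Setup~\ref{setup}, with Gaussian class-conditional features and centered Gaussian noise, in which $\OPT(\theta)\le\epsilon$ for all $\theta$, while every locally stable point has $\PR(\theta)\ge 1/2-\epsilon$.
\end{proposition}

When the noise is small, a few strategic agents crowd near the threshold and determine the derivative of the error there. The error itself is determined by everyone else. The proof is in Appendix~\ref{app:limits}.

\section{Global guarantees for general microfoundations}\label{sec:general}

We now allow any dimension and arbitrary agent behavior.

\subsection{Convex classes and aggregate continuity}

\begin{property}[Convex class]
The class is \emph{convex} if the set $\{\theta\in\Theta:f_\theta(x)=y\}$ is convex for every $x$ and $y$.
\end{property}

This holds whenever $f_\theta(x)=\one\{\psi_0(x)+\ip{\theta}{\psi(x)}\ge0\}$ for fixed maps $\psi_0$ and $\psi$. It includes thresholds, halfspaces and the last layer of a network. The error is in general not convex, or even quasi-convex, on such a class.

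Our second property is an alternative to aggregate smoothness. It permits agents to accumulate on the decision boundary.

\begin{property}[Aggregate continuity]
The mapping $M$ satisfies \emph{aggregate continuity} if $\PR$ is lower semicontinuous and, for each $\theta'\in\Theta$, the function $\DPR(\cdot,\theta')$ is upper semicontinuous at every $\theta$ with $f_\theta\ne f_{\theta'}$.
\end{property}

\begin{proposition}\label{prop:cont}
Let $f_\theta(x)=\one\{\ip wx\ge b\}$ for $\theta=(w,b)$, with $w\ne0$ throughout $\Theta$, and let $c(x,x')=\|x'-x\|$ for a strictly convex norm. Then every mixture of non-strategic agents, standard microfoundations and Gaussian noisy response satisfies aggregate continuity.
\end{proposition}

\subsection{Existence of approximately stable classifiers}

We say that $M$ has \emph{response dimension} at most $k$ if there is a linear map $L$ into $\R^k$ such that $\cD(\theta)$ depends only on $L\theta$. This always holds with $k=d$. Smaller values arise when agents see only a summary of the classifier, such as its cutoff.

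\begin{theorem}\label{thm:main}
Let the class be convex, and let $M$ satisfy aggregate smoothness or aggregate continuity. If $M$ has response dimension at most $k$, then there is a $\theta^*\in\Theta$ such that
\[
\PR(\theta^*)\le(k+1)\,\DPR(\theta^*,\theta')\qquad\text{for all }\theta'\in\Theta.
\]
In particular, a $(d+1)$-stable classifier exists.
\end{theorem}

\begin{proof}[Proof Sketch]
In the smooth case, Kakutani's theorem gives a classifier that is a convex combination of error minimizers on its own distribution. By Carath\'eodory's theorem, $k+1$ minimizers suffice. In a convex class, each mistake of the combination is a mistake of one of these minimizers. Under aggregate continuity, minimizers need not exist, and we use the Knaster--Kuratowski--Mazurkiewicz lemma instead. Appendix~\ref{app:main} contains the full proof.
\end{proof}

In the instance of Proposition~\ref{prop:bad}, the theorem gives a $2$-stable threshold, whose error is at most $2\epsilon$. With Proposition~\ref{prop:cont}, it also gives a $2$-stable threshold when rational agents with cost $|x-x'|$ are mixed with non-strategic ones. In that case no locally stable point exists \citep[Proposition~2]{JMH21}. Finally, if the class separates every induced distribution, then $\theta^*$ is exactly stable.

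\subsection{Optimality of the factor}

In the mixtures of \citet{FP26a}, a model is drawn from a distribution $Q$ and evaluated on the data that this model induces. Such randomization does not improve on Theorem~\ref{thm:main} in the worst case.

\begin{proposition}\label{prop:lower}
Let $d\ge1$.
\begin{itemize}
\item[a)] There are a convex class of dimension $d$, a base distribution, and a mapping $M$ satisfying aggregate smoothness, aggregate continuity and the expenditure constraint, such that every distribution $Q$ on $\Theta$ has
\[
\E_{\theta\sim Q}\,\PR(\theta)=\frac12,\qquad
\inf_{\theta'\in\Theta}\E_{\theta\sim Q}\,\DPR(\theta,\theta')\le\frac1{2(d+1)}.
\]
In particular, no classifier is $K$-stable for $K<d+1$.
\item[b)] For every $K<(d+1)/2$ there is an instance with a convex class of dimension $d$, a norm cost and centered Gaussian noisy response in which no classifier is $K$-stable.
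\end{itemize}
\end{proposition}

Adding unused parameters to the instance in a) shows that $k+1$ is optimal for every $k\le d$. Part b) shows that linear growth in the dimension persists under noisy response.

\begin{remark}
Without convexity of the class, no finite factor is possible. Let $\Theta=[0,4]$, and let $f_\theta$ accept $x\in\R$ if $|x-\theta|\le1$ or $x\ge10$. Half of the agents are positive and stay in $[11,12]$. The others are negative, have a smooth density supported in $[-5.5,-4.5]$, and add $\theta+5$ to their feature. Aggregate smoothness holds, but $\PR(\theta)=1/2$ and $\OPT(\theta)=0$ for all $\theta$.
\end{remark}

\section{Exact stability with imperfect agents}\label{sec:noisy}

We return to Setup~\ref{setup} and ask when the factor $2$ can be removed. The proofs are in Appendix~\ref{app:noisy}.

\subsection{The optimal radius of stability}

Let $A(z,\theta)$ be the probability that an agent at $z$ stays there when $\theta$ is deployed. We compare it with the density of the perceived threshold at $z$:
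\begin{equation}\label{eq:kappa}
A(z,\theta)=1-q\,\Prob[z<\theta+\eta\le u(z)],\qquad
\kappa(z,\theta)=\frac{A(z,\theta)}{\nu(z-\theta)}.
\end{equation}
With the convention $\inf\emptyset=\infty$, define
\[
\rho=\inf\{\theta-z:\ 0<z<\theta<r,\ \kappa(z,\theta)>\kappa(z,z)\}.
\]
This radius depends on the noise, the cost and $p$, but not on $\pi$ or $\mu$. It is the distance below the threshold at which agents who stay first gain weight relative to agents who arrive by manipulation.

\begin{theorem}\label{thm:radius}
In Setup~\ref{setup}, fix the noise, the cost and $p$.
\begin{itemize}
\item[a)] If $\nu$ is nonincreasing on $[0,\infty)$, then for every base distribution there is a threshold $\theta^*$ such that $\PR(\theta^*)\le\DPR(\theta^*,t)$ for all $t\in\Theta$ with $t\ge\theta^*-\rho$.
\item[b)] For every $\rho'>\rho$ there is a base distribution such that every $\theta\in\Theta$ has a competitor $t\in\Theta$ with $|t-\theta|\le\rho'$ and $\DPR(\theta,t)<\PR(\theta)$.
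\item[c)] For centered Gaussian noise, $0<\rho<\infty$.
\end{itemize}
\end{theorem}

So the original noisy response model always has a threshold that is a true local minimum of the error on its own distribution, and that no higher threshold improves on. On the other hand, for every $\sigma$ and every $p<1$, including $p=0$, some base distribution has no performatively stable threshold.

\subsection{Noise that guarantees stable points}

We can now say exactly which noise distributions make performative stability robust to non-strategic agents. Recall that \emph{repeated risk minimization} chooses $\theta_{j+1}\in\arg\min_{t\in\Theta}\DPR(\theta_j,t)$.

\begin{theorem}\label{thm:robust}
In Setup~\ref{setup}, fix the noise and the cost. A performatively stable threshold exists for every base distribution and every $p\in[0,1)$ if and only if
\[
\nu(-r)\ge\nu(0).
\]
In that case, repeated risk minimization from any $\theta_0\in\Theta$ satisfies
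\[
\sum_{j=1}^\infty\big(\PR(\theta_j)-\OPT(\theta_j)\big)\le1,
\]
and each of its limit points is performatively stable.
\end{theorem}

For $\eta\sim\mathcal N(-b,\sigma^2)$ the condition reads $b\ge r/2$. The variance plays no role: it neither compensates for a smaller bias nor affects the bound on retraining.

\subsection{Trade-off between noise and non-strategic agents}

The base distribution in Theorem~\ref{thm:radius}b) is tailored to the noise. We now fix the base distribution and let centered noise tend to zero. Define
\begin{equation}\label{eq:gG}
g(x)=(2\mu(x)-1)\pi(x),\qquad G(z)=\int_{u^{-1}(z)}^z g(x)\,dx.
\end{equation}
Thus $G(z)$ is the excess of positive over negative agents among those who can afford to move up to $z$. It has a unique zero $\bar\theta\in(0,r)$, by Lemma~\ref{lem:signed}. Put
\[
\alpha=g(\bar\theta),\qquad
\beta=G'(\bar\theta)-g(\bar\theta),\qquad
\Delta=\int_0^{\bar\theta}g,\qquad
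C=\frac1\Delta\left(\frac{\sqrt{2\pi}}4\,\alpha+\frac{\beta}{\sqrt{2\pi}}\right),
\]
where $\pi$ under a square root is the usual constant. All four numbers are positive.

\begin{theorem}\label{thm:tolerance}
In Setup~\ref{setup}, fix the base distribution and the cost, and let $\eta\sim\mathcal N(0,\sigma^2)$. For each $\epsilon\in(0,1)$ and all sufficiently small $\sigma>0$:
\begin{itemize}
\item[a)] if $p\le(1-\epsilon)C\sigma$, a performatively stable threshold exists;
\item[b)] if $(1+\epsilon)C\sigma\le p\le1-\epsilon$, none exists.
\end{itemize}
\end{theorem}

Under standard microfoundations, any fraction $p\in(0,1)$ destroys stability. Small centered noise raises the tolerance from zero to a fraction proportional to its scale.

\section{Discussion}

For convex classes, the hypothesis that was known to give a stationary point also gives a global guarantee, with the optimal factor $d+1$. The two conclusions concern different classifiers, and Proposition~\ref{prop:bad} shows that they must. The factor is informative when the attainable error is small compared with the inverse of the response dimension. Our proof does not supply an efficient algorithm for finding the classifier.

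Exact stability asks more of a behavioral model than smoothness. For thresholds, the deciding feature is the direction in which agents misjudge the rule, which could be measured in individual experiments. Our exact results are one-dimensional. Which behavioral assumptions yield a factor independent of $d$, when agents react to all of the weights, remains open.

\appendix

\section{Proofs for Section \ref{sec:limits}}\label{app:limits}

\subsection{The induced distribution}

With the notation of \eqref{eq:kappa} and \eqref{eq:gG}, let
\begin{align}
s_\theta(z)&=g(z)A(z,\theta)+q\,\nu(z-\theta)G(z)
=\nu(z-\theta)\big[g(z)\kappa(z,\theta)+qG(z)\big],\label{eq:s}\\
h(z)&=g(z)\kappa(z,z)+qG(z).\notag
\end{align}
A positive log-concave density is continuous, so these functions are continuous in all arguments. Also $\kappa>0$. The density computation in part a) below follows the proof of Proposition~10 in \citet{JMH21}.

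\begin{lemma}\label{lem:signed}
In Setup~\ref{setup} the following hold.
\begin{itemize}
\item[a)] $\DPR(\theta,t)-\PR(\theta)=\int_\theta^t s_\theta(z)\,dz$. In particular, aggregate smoothness holds.
\item[b)] $G'$ is continuous and positive on $[0,r]$. There is a $\bar\theta\in(0,r)$ with $G<0$ on $(-\infty,\bar\theta)$ and $G>0$ on $(\bar\theta,\infty)$.
\item[c)] For all $\theta$, we have $s_\theta<0$ on $(-\infty,0]$ and $s_\theta>0$ on $[\bar\theta,\infty)$.
\item[d)] Every locally stable point is a zero of $h$, and all zeros of $h$ lie in $(0,\bar\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Up to a null event, a strategic agent at $x$ moves to $\theta+\eta$ if $x<\theta+\eta\le u(x)$ and stays otherwise. Consider the density of positive agents minus the density of negative agents at $z$ under $\cD(\theta)$. Agents who stay contribute $g(z)A(z,\theta)$. Agents who arrive have $\theta+\eta=z$ and $u^{-1}(z)\le x<z$, so they contribute $q\,\nu(z-\theta)G(z)$. The difference of densities is therefore $s_\theta(z)$. Raising a threshold across an interval adds the positive mass of the interval to the error and removes its negative mass. This gives a).

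The function $g(x)$ has the sign of $x$. Hence $G<0$ on $(-\infty,0]$ and $G>0$ on $[r,\infty)$, and on $[0,r]$ we have
\begin{equation}\label{eq:Gprime}
G'(z)=g(z)-\frac{g(u^{-1}(z))}{u'(u^{-1}(z))}>0.
\end{equation}
This gives b), and c) follows from \eqref{eq:s}.

The derivative of $\DPR(\theta,\cdot)$ at $\theta$ is $s_\theta(\theta)=\nu(0)h(\theta)$. By c), it is negative for $\theta\le0$ and positive for $\theta\ge\bar\theta$. So neither endpoint of $\Theta$ is locally stable, and d) follows.
\end{proof}

For centered Gaussian noise, $\kappa(z,z)\le\sigma\sqrt{2\pi}$. Every zero $\theta$ of $h$ then satisfies $q|G(\theta)|\le\sigma\sqrt{2\pi}\max_{[0,r]}g$. By part b),
\begin{equation}\label{eq:close}
0<\bar\theta-\theta\le C_0\,\sigma/q,
\end{equation}
where $C_0$ depends only on the base distribution and the cost.

\subsection{Proof of Proposition \ref{prop:bad}}

Let $c(x,x')=\gamma|x-x'|$, so that $u(x)=x+1$. Let the labels be balanced, with $x\sim\mathcal N(1/4,\tau^2)$ for positive agents and $x\sim\mathcal N(-1/4,\tau^2)$ for negative agents. Then $g$ is odd, so $\bar\theta=1/2$. Write $\mathrm R(t)$ for the error of the threshold $t$ on the base distribution. Choose $\tau$ so small that $\mathrm R(0)\le\epsilon/2$ and $\mathrm R(1/2)>1/2-\epsilon/2$, and let $q=\epsilon/2$.

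At most a fraction $q$ of the agents move, so $|\DPR(\theta,t)-\mathrm R(t)|\le q$ for all $\theta,t$. Thus $\OPT(\theta)\le\mathrm R(0)+q\le\epsilon$. By Lemma~\ref{lem:signed}d), \eqref{eq:close} and the continuity of $\mathrm R$, for small $\sigma$ every locally stable $\theta$ has $\mathrm R(\theta)\ge1/2-\epsilon/2$. Hence $\PR(\theta)\ge1/2-\epsilon$.\qed

\section{Proofs for Section \ref{sec:general}}

\subsection{Proof of Proposition \ref{prop:cont}}

Semicontinuity is preserved by convex combinations, so we treat the three models separately. Write $H_\theta=\{x:\ip wx=b\}$, and let $\|\cdot\|_*$ be the dual norm. By strict convexity, a unique unit vector $v(w)$ maximizes $\ip w\cdot$, and it is continuous in $w\ne0$. Put $\tau=(b-\ip wx)/\|w\|_*$. Outside the null set $\{\tau=\gamma\}$, the best response to $\theta$ is
\[
T(x,\theta)=\begin{cases}x+\tau v(w)&\text{if }0<\tau<\gamma,\\ x&\text{otherwise.}\end{cases}
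\]
We use two facts. First, if $\theta_j\to\theta$, then $T(x,\theta_j)\to T(x,\theta)$ for almost every $x$. Second, the law of $T(x,\theta)$ gives no mass to a hyperplane $H\ne H_\theta$. Indeed, the preimage of $H$ lies in the union of $H$ and $(H\cap H_\theta)+\R v(w)$, which is a null set.

Consider standard microfoundations. If $f_\theta\ne f_{\theta'}$, then $H_\theta\ne H_{\theta'}$, since otherwise $\theta'$ would be a negative multiple of $\theta$ and $\Theta$ would contain $0$. By the two facts and dominated convergence, $\DPR(\cdot,\theta')$ is continuous at $\theta$. Moreover, up to a null set, an agent is accepted exactly when $\ip wx\ge b-\gamma\|w\|_*$. So $\PR$ is continuous.

Under Gaussian noisy response, $T(x,\theta_j+\eta)\to T(x,\theta+\eta)$ almost surely. For any fixed hyperplane $H$ we have $H_{\theta+\eta}\ne H$ almost surely, so the limit almost surely lies outside $H$. Dominated convergence shows that $\DPR$ is jointly continuous. For non-strategic agents, joint continuity holds because the base distribution has a density.\qed

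\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $L$ be a linear map into $\R^k$ such that $\cD(\theta)$ depends only on $L\theta$.

\begin{lemma}\label{lem:cara}
Let $S\subseteq\Theta$ and $a\in\conv L(S)$. Then there are $\theta\in\Theta$ with $L\theta=a$ and $\theta'\in S$ such that $\PR(\theta)\le(k+1)\DPR(\theta,\theta')$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem in $\R^k$, we can write $a=\sum_{i=0}^k\lambda_iL\theta_i$ as a convex combination with $\theta_i\in S$. Let $\theta=\sum_i\lambda_i\theta_i$. The class is convex, so $f_\theta$ is correct on every pair $(x,y)$ on which all $f_{\theta_i}$ are correct. A union bound under $\cD(\theta)$ gives $\PR(\theta)\le\sum_{i=0}^k\DPR(\theta,\theta_i)$. Let $\theta'$ be the $\theta_i$ with the largest term.
\end{proof}

\paragraph{The case of aggregate smoothness.}
Kakutani's theorem states that a correspondence from a nonempty compact convex subset of $\R^k$ to itself has a fixed point if it has a closed graph and nonempty convex values \citep{K41}.

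Integrating the gradient along a segment shows that $\DPR(\theta,\theta'')-\DPR(\theta,\theta')$ is continuous in $(\theta,\theta',\theta'')$. For $a\in L(\Theta)$, let $B(a)$ be the set of minimizers of $\DPR(\theta,\cdot)$, where $\theta$ is any point of $\Theta$ with $L\theta=a$. This set is well defined and nonempty.

The graph of $B$ is closed. To see this, let $a_j\to a$ and $\theta_j'\to\theta'$ with $\theta'_j\in B(a_j)$. Choose $\theta_j\in\Theta$ with $L\theta_j=a_j$, and pass to a subsequence along which $\theta_j\to\theta$. Then $L\theta=a$, and the inequalities $\DPR(\theta_j,\theta'')-\DPR(\theta_j,\theta'_j)\ge0$ pass to the limit for each $\theta''$.

The correspondence $a\mapsto\conv L(B(a))$ also has a closed graph. Each of its points is a combination of $k+1$ points, and these points and their coefficients converge along a subsequence. Kakutani's theorem gives $a\in\conv L(B(a))$. Lemma~\ref{lem:cara} with $S=B(a)$ now yields $\theta^*$ with $\PR(\theta^*)\le(k+1)\OPT(\theta^*)$.

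\paragraph{The case of aggregate continuity.}
The lemma of \citet{KKM29} states that closed subsets $F_1,\dots,F_N$ of a simplex with $N$ vertices have a common point if, for every index set $I$, the face spanned by $I$ lies in $\bigcup_{i\in I}F_i$.

For $\theta'\in\Theta$ let
\[
Z(\theta')=\{\theta\in\Theta:\PR(\theta)\le(k+1)\DPR(\theta,\theta')\}.
\]
This set is closed. Let $\theta_j\to\theta$ with $\theta_j\in Z(\theta')$. If $f_\theta=f_{\theta'}$, then $\PR(\theta)=\DPR(\theta,\theta')$ and $\theta\in Z(\theta')$. Otherwise,
\[
\PR(\theta)\le\liminf_j\PR(\theta_j)\le(k+1)\limsup_j\DPR(\theta_j,\theta')\le(k+1)\DPR(\theta,\theta').
\]
Hence $L(Z(\theta'))$ is compact.

Given $\theta_1,\dots,\theta_N\in\Theta$, let $F_i$ be the set of probability vectors $\lambda$ with $\sum_j\lambda_jL\theta_j\in L(Z(\theta_i))$. These sets are closed, and Lemma~\ref{lem:cara} with $S=\{\theta_i:i\in I\}$ verifies the covering condition. So any finitely many of the compact sets $L(Z(\theta'))$ intersect, and therefore some point $a$ belongs to all of them.

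Let $\theta^*$ minimize the lower semicontinuous function $\PR$ on the compact set $\{\theta\in\Theta:L\theta=a\}$. For each $\theta'\in\Theta$, this set contains some $\theta\in Z(\theta')$. Since $\cD(\theta)=\cD(\theta^*)$,
\[
\PR(\theta^*)\le\PR(\theta)\le(k+1)\DPR(\theta,\theta')=(k+1)\DPR(\theta^*,\theta').
\]
This completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:lower}}

In both parts, $n=d+1$, the labels are balanced, and $\Theta$ is the probability simplex in $\R^n$ with vertices $e_1,\dots,e_n$.

\paragraph{Part a).}
Let $f_\theta(x)=\one\{\ip\theta x\ge1\}$ on $\R^n$. Positive agents have a smooth density supported in $[2,3]^n$. They do not move, and every classifier accepts them. Negative agents have a smooth density supported in $[0,1/2]^n$. They move from $x$ to $x+2ne_i$ with probability $\lambda_i(\theta)$, where $\lambda_i(\theta)$ is proportional to $\max\{\theta_i-1/(2n),0\}$. The normalizing sum is at least $1/2$, so $\lambda$ is continuous. The expenditure constraint holds for $c(x,x')=\gamma\|x-x'\|_2/(2n)$. We have
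\[
\DPR(\theta,\theta')=\frac12\sum_{i=1}^n\lambda_i(\theta)\,\Prob\big[\ip{\theta'}{x+2ne_i}\ge1\mid y=0\big].
\]
Each probability is a smooth function of $\theta'\ne0$, because the density is smooth and compactly supported. So aggregate smoothness and aggregate continuity hold.

If $\lambda_i(\theta)>0$, then $2n\theta_i>1$. Thus $f_\theta$ accepts all negative agents, and $\PR(\theta)=1/2$. The classifier $e_j$ accepts a negative agent exactly when the agent has raised coordinate $j$, so $\DPR(\theta,e_j)=\lambda_j(\theta)/2$. Therefore $\sum_j\E_Q\DPR(\theta,e_j)=1/2$, and one of the terms is at most $1/(2n)$.

\paragraph{Part b).}
Let the features be $(x,z)\in\R^n\times\R$, with $f_\theta(x,z)=\one\{z\ge\ip\theta x\}$ and cost $\frac\gamma4(|z'-z|+2\|x'-x\|_1)$. Put $\delta=1/(4nd)\le1/8$. Independently of $(z,y)$, let $x$ be uniform on the union of the $\ell_1$ balls of radius $\delta$ around $e_1,\dots,e_n$. Let $z$ be uniform on $[2,3]$ for positive agents and on $[-2,-1]$ for negative agents.

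Consider the event $E=\{\|\eta\|_\infty\le\delta\}$. On $E$ we have $\|\theta+\eta\|_\infty<2$ and $-1<\ip{\theta+\eta}x<2$. Positive agents then stay, and every classifier in $\Theta$ accepts them. For negative agents, raising $z$ is the strictly cheapest way to reach the perceived boundary, and it costs less than $\gamma$. They move to $z'=\ip{\theta+\eta}x$, and $f_{\theta'}$ accepts them exactly when $\ip{\theta-\theta'+\eta}x\ge0$. Taking $\theta'=\theta$ and using the symmetry of $\eta$ gives $\PR(\theta)\ge\Prob[E]/4$.

Choose $j$ with $\theta_j\ge1/n$. Define $\theta'\in\Theta$ by $\theta'_j=\theta_j-1/n$ and $\theta'_i=\theta_i+1/(nd)$ for $i\ne j$. On $E$, if $x$ lies in the ball around $e_i$ with $i\ne j$, then
\[
\ip{\theta-\theta'+\eta}x\le-4\delta+\delta+\delta(1+\delta)<0.
\]
Hence $\OPT(\theta)\le1/(2n)+1-\Prob[E]$. Both bounds are uniform in $\theta$, and their ratio tends to $n/2$ as $\sigma\to0$.\qed

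\section{Proofs for Section \ref{sec:noisy}}\label{app:noisy}

\subsection{Proof of Theorem \ref{thm:radius}}

\paragraph{Part a).}
The event in the definition of $A(z,\theta)$ is that $\eta$ lies in the interval of length $u(z)-z$ starting at $z-\theta$. Since $\nu$ is nonincreasing on $[0,\infty)$,
\begin{equation}\label{eq:right}
A(z,\theta)\ge A(z,z)\quad\text{and}\quad\nu(z-\theta)\le\nu(0)\qquad\text{for }z\ge\theta.
\end{equation}
Thus $\kappa(z,\theta)\ge\kappa(z,z)$ for $z\ge\theta$. By the definition of $\rho$ and continuity, $\kappa(z,\theta)\le\kappa(z,z)$ whenever $0\le z\le\theta\le r$ and $\theta-z\le\rho$. As $g\ge0$ on $[0,r]$, we obtain for $z,\theta\in[0,r]$:
\begin{equation}\label{eq:compare}
s_\theta(z)\ge\nu(z-\theta)h(z)\ \text{ if }z\ge\theta,\qquad
s_\theta(z)\le\nu(z-\theta)h(z)\ \text{ if }\theta-\rho\le z\le\theta.
\end{equation}

For $\theta\in[0,r]$, let $b(\theta)$ be the largest minimizer over $t\in[0,r]$ of the auxiliary objective
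\[
F_\theta(t)=\int_0^t\nu(z-\theta)h(z)\,dz.
\]
We claim that $b$ is nondecreasing. Suppose that $\theta_1<\theta_2$ but $t_2=b(\theta_2)<t_1=b(\theta_1)$. By log-concavity, the positive function $\ell(z)=\nu(z-\theta_2)/\nu(z-\theta_1)$ is nondecreasing. The second mean value theorem for integrals gives $\xi\in[t_2,t_1]$ with
\[
F_{\theta_2}(t_1)-F_{\theta_2}(t_2)=\int_{t_2}^{t_1}\ell(z)\,\nu(z-\theta_1)h(z)\,dz
=\ell(t_1)\big(F_{\theta_1}(t_1)-F_{\theta_1}(\xi)\big)\le0.
\]
Then $t_1$ also minimizes $F_{\theta_2}$, which contradicts the choice of $t_2$.

A nondecreasing map of a compact interval into itself has a fixed point \citep{T55}. Let $\theta^*=b(\theta^*)$. For $t\in[0,r]$ with $t\ge\theta^*-\rho$, on either side of $\theta^*$, Lemma~\ref{lem:signed}a) and \eqref{eq:compare} give
\[
\DPR(\theta^*,t)-\PR(\theta^*)=\int_{\theta^*}^ts_{\theta^*}\ge F_{\theta^*}(t)-F_{\theta^*}(\theta^*)\ge0.
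\]
By Lemma~\ref{lem:signed}c), thresholds below $0$ are worse than $0$, and thresholds above $r$ are worse than $r$. This covers the remaining $t\ge\theta^*-\rho$.

\paragraph{Part b).}
We construct a base distribution for which $h$ has exactly one zero $\theta_0$, and a nearby threshold $z_0$ improves on $\theta_0$. This suffices, since by Lemma~\ref{lem:signed}d) no other $\theta$ is a local minimum of $\DPR(\theta,\cdot)$.

Write $\kappa_0(z)=\kappa(z,z)$. Choose $0<z_0<\theta_0<r$ with $\theta_0-z_0<\rho'$ and $\kappa(z_0,\theta_0)>\kappa_0(z_0)$. By continuity there are $\lambda_0\in(0,1)$ and $\delta,\epsilon>0$ with $z_0+2\delta<\theta_0$ and
\begin{equation}\label{eq:margin}
\lambda_0\,\kappa(z,\theta_0)/\kappa_0(z)\ge1+\epsilon\qquad\text{for }z\in[z_0,z_0+2\delta].
\end{equation}
Let $\Lambda=1+\max_{[0,r]}q/\kappa_0$. Let $\chi\ge0$ be continuous and supported in $[z_0+\delta,z_0+2\delta]$, with a large integral $N$ to be chosen. Put
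\[
W(z)=\exp\Big(-\Lambda z-\int_0^z\chi\Big).
\]
Choose a continuous function $\lambda$ on $[0,\theta_0]$ such that $0<\lambda<1$ on $(0,\theta_0)$, $\lambda\ge\lambda_0$ on $[z_0,\theta_0]$, $\lambda(\theta_0)=1$, and $\lambda(z)=z\kappa_0(z)e^{\Lambda z}/q$ near $0$. Define a continuous function $g$ in five steps.
\begin{enumerate}
\item On $[0,\theta_0]$ let $g=q\lambda W/\kappa_0$. Then $g(z)=z$ near $0$, and $W'+g\le-W<0$.
\item For $z\in[0,\theta_0]$ and $x=u^{-1}(z)<0$, let $g(x)=u'(x)\big(W'(z)+g(z)\big)$, which is negative.
\item On $(u^{-1}(\theta_0),0)$ take any negative continuous extension that equals $x$ near $0$ and has integral $-W(\theta_0)-\int_0^{\theta_0}g$.
\item On $[\theta_0,r]$ let $g=qW(\theta_0)/\kappa_0$.
\item On the two remaining half-lines, extend $g$ continuously and integrably, with the sign of $x$.
\end{enumerate}
Set $\mu(x)=(1+\tanh x)/2$, and let $\pi$ be proportional to $g(x)/\tanh x$. This function extends continuously to $0$, and is positive and integrable. We obtain a base distribution as in Setup~\ref{setup} for which $(2\mu-1)\pi$ is a positive multiple of $g$. The multiple does not affect any sign below, so we omit it.

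Step 3 gives $G(\theta_0)=-W(\theta_0)$. Step 2 and \eqref{eq:Gprime} give $G'=-W'$ on $[0,\theta_0]$. Hence $G=-W$ on this interval, and $h=qW(\lambda-1)<0$ on $[0,\theta_0)$. On $(\theta_0,r]$ we have $h(z)=q(G(z)-G(\theta_0))>0$. So $\theta_0$ is the only zero of $h$.

Finally, by \eqref{eq:s},
\[
\PR(\theta_0)-\DPR(\theta_0,z_0)
=q\int_{z_0}^{\theta_0}\nu(z-\theta_0)W(z)\Big[\lambda(z)\frac{\kappa(z,\theta_0)}{\kappa_0(z)}-1\Big]dz.
\]
On $[z_0,z_0+2\delta]$ the bracket is at least $\epsilon$, by \eqref{eq:margin}. On $[z_0+2\delta,\theta_0]$ it is at least $-1$, and $W\le e^{-N}$. The expression is therefore at least
\[
q\epsilon\int_{z_0}^{z_0+\delta}\nu(z-\theta_0)e^{-\Lambda z}\,dz-qe^{-N},
\]
which is positive for large $N$.

\paragraph{Part c).}
Here $\nu'(0)=0$, so $\partial_\theta\kappa(z,\theta)$ at $\theta=z$ equals $q\big(\nu(u(z)-z)-\nu(0)\big)/\nu(0)<0$. This derivative is continuous in $(z,\theta)$. By compactness it is negative whenever $z\in[0,r]$ and $|\theta-z|$ is below some positive constant. Thus $\rho>0$.

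By symmetry, $A(0,r)=1-q\,\Prob[-r<\eta\le0]=A(0,0)$, while $\nu(-r)<\nu(0)$. So $\kappa(0,r)>\kappa(0,0)$. By continuity, $\kappa(z,\theta)>\kappa(z,z)$ for some $0<z<\theta<r$, and $\rho<\infty$.\qed

\subsection{Proof of Theorem \ref{thm:robust}}

Suppose first that $\nu(-r)<\nu(0)$. Choose $0<z<\theta<r$ with $\nu(z-\theta)<\nu(0)$, and then $p<1$ with $p\,\nu(0)>\nu(z-\theta)$. Since $p\le A\le1$,
\[
\kappa(z,\theta)\ge\frac p{\nu(z-\theta)}>\frac1{\nu(0)}\ge\kappa(z,z).
\]
Hence $\rho<\infty$, and Theorem~\ref{thm:radius}b) gives a base distribution with no performatively stable threshold.

Now suppose that $\nu(-r)\ge\nu(0)$. By log-concavity, $\nu\ge\nu(0)$ on $[-r,0]$ and $\nu$ is nonincreasing on $[0,\infty)$. In particular, \eqref{eq:right} holds. For $0\le z\le\theta\le r$ we have $\nu(z-\theta)\ge\nu(0)$. Since $u(z)\ge r\ge\theta$, we also have
\[
A(z,z)-A(z,\theta)=q\int_{z-\theta}^0\nu-q\int_{u(z)-\theta}^{u(z)-z}\nu\ \ge0.
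\]
Indeed, the two intervals have equal length, with $\nu\ge\nu(0)$ on the first and $\nu\le\nu(0)$ on the second.

On $[0,\bar\theta]$ we have $g\ge0\ge G$. So for $z,\theta\in[0,\bar\theta]$, these comparisons and \eqref{eq:s} show that $s_\theta(z)\le s_z(z)$ if $z\le\theta$, and $s_\theta(z)\ge s_z(z)$ if $z\ge\theta$. With the potential $\Psi(t)=\int_0^ts_z(z)\,dz$, it follows that
\begin{equation}\label{eq:potential}
\PR(\theta)-\DPR(\theta,t)\le\Psi(\theta)-\Psi(t)\qquad\text{for }\theta,t\in[0,\bar\theta].
\end{equation}
By Lemma~\ref{lem:signed}c), the iterates $\theta_j$ lie in $[0,\bar\theta]$ for $j\ge1$. Applying \eqref{eq:potential} to consecutive iterates and telescoping,
\[
\sum_{j\ge1}\big(\PR(\theta_j)-\OPT(\theta_j)\big)
\le\int_0^{\bar\theta}|s_z(z)|\,dz
\le\int_0^\infty g+r\,\nu(0)\int_{-\infty}^0|g|\le1.
\]
Here we used $|G|\le\int_{-\infty}^0|g|$ on $[0,\bar\theta]$, together with $r\,\nu(0)\le\int_{-r}^0\nu\le1$ and $\int|g|\le1$.

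By Lemma~\ref{lem:signed}a), the nonnegative function $\PR-\OPT$ is continuous. It therefore vanishes at every limit point of the iterates. Limit points exist by compactness, so a performatively stable threshold exists.\qed

\subsection{Proof of Theorem \ref{thm:tolerance}}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We first estimate the gain from lowering a threshold $\theta$ that is a zero of $h$. All estimates are for $\sigma\to0$. They are uniform over $p\in[0,1-\epsilon]$, over zeros $\theta$ of $h$, and over $t\in[0,\theta]$.

By \eqref{eq:close}, $\theta<\bar\theta$ and $\theta=\bar\theta+O(\sigma)$. For $z\in[0,\theta]$,
\begin{equation}\label{eq:Agauss}
A(z,\theta)=p+q\,\Phi\Big(\frac{z-\theta}\sigma\Big)+q\,\Phi\Big(\frac{\theta-u(z)}\sigma\Big).
\end{equation}
The last term is $o(\sigma)$, because $u(z)-\theta\ge r-\bar\theta>0$. The equation $h(\theta)=0$ now gives
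\[
\frac{qG(\theta)}\sigma=-\frac{\alpha(p+q/2)}{\varphi(0)}+o(1).
\]
Substitute $z=\theta+\sigma v$ in Lemma~\ref{lem:signed}a), and write $w=(\theta-t)/\sigma$. Then
\[
\PR(\theta)-\DPR(\theta,t)=p\int_t^\theta g
+\sigma\int_{-w}^0\Big[q\,g(\theta+\sigma v)\Phi(v)+\varphi(v)\frac{qG(\theta+\sigma v)}\sigma\Big]dv+o(\sigma).
\]
Uniformly for bounded $v$, we have $g(\theta+\sigma v)\to\alpha$ and $(G(\theta+\sigma v)-G(\theta))/\sigma\to(\alpha+\beta)v$. Since $g$ and $G'$ are bounded on $[0,r]$, the integrand is bounded in absolute value by a constant multiple of $\Phi(v)+(1+|v|)\varphi(v)$, which is integrable on $(-\infty,0]$. Dominated convergence and $q=1-p$ yield
\begin{equation}\label{eq:gain}
\PR(\theta)-\DPR(\theta,t)=p\int_t^\theta g+\sigma J(w)+O(\sigma p)+o(\sigma),
\end{equation}
where
\[
J(w)=\int_{-w}^0\Big[\alpha\Phi(v)+\varphi(v)\Big((\alpha+\beta)v-\frac\alpha{2\varphi(0)}\Big)\Big]dv.
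\]
Using $\int_{-\infty}^0\Phi=\varphi(0)$ and $\int_{-\infty}^0v\varphi(v)\,dv=-\varphi(0)$, we find
\[
\lim_{w\to\infty}J(w)=-\beta\varphi(0)-\frac\alpha{4\varphi(0)}=-C\Delta.
\]

\paragraph{Part a).}
Let $p\le(1-\epsilon)C\sigma$. Fix $w_0>0$ with $J(w)\le-(1-\epsilon/2)C\Delta$ for all $w\ge w_0$. We claim that $\rho\ge w_0\sigma$ for small $\sigma$. The identity \eqref{eq:Agauss} holds for all $z$ and $\theta$, so for $z\in[0,r]$ and $v\in[0,w_0]$,
\[
\frac{\kappa(z,z+\sigma v)}\sigma=\frac{p+q\,\Phi(-v)+q\,\Phi\big(v-(u(z)-z)/\sigma\big)}{\varphi(v)}.
\]
Here $p\to0$, and $u(z)-z$ is bounded away from $0$. So this function and its derivative in $v$ converge, uniformly in $z$ and $v$, to $\Phi(-v)/\varphi(v)$ and its derivative. The latter is $v\Phi(-v)/\varphi(v)-1$, which is negative by the standard Gaussian tail bound. For small $\sigma$, the function is therefore decreasing in $v$ on $[0,w_0]$. This proves the claim.

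Let $\theta^*$ be the threshold from Theorem~\ref{thm:radius}a). No $t\ge\theta^*-w_0\sigma$ improves on it. In particular, it is locally stable, and so it is a zero of $h$. For $t\in[0,\theta^*-w_0\sigma]$, the estimate \eqref{eq:gain} gives
\[
\PR(\theta^*)-\DPR(\theta^*,t)\le(1-\epsilon)C\Delta\sigma-(1-\epsilon/2)C\Delta\sigma+o(\sigma)<0.
\]
Thresholds below $0$ are worse than $0$. Hence $\theta^*$ is performatively stable.

\paragraph{Part b).}
A performatively stable threshold $\theta$ would be a zero of $h$. Take $t=0$ in \eqref{eq:gain}, so that $w=\theta/\sigma\to\infty$. We obtain
\[
\PR(\theta)-\DPR(\theta,0)=p\,(\Delta+o(1))-\sigma\,(C\Delta+o(1)).
\]
For $p\ge(1+\epsilon)C\sigma$ and small $\sigma$, this is positive. So no threshold is performatively stable.\qed

\end{document}
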